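# Limits of measuring and testing partial conditional mean independence in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bian and Zhang asked how partial conditional mean independence can be measured and tested in Banach spaces. We study this question for bounded responses, with departures from the null measured in the norm of the response space. If that space has type index $p<2$, no expectation of a bounded kernel of finitely many observations can vanish under the null and be uniformly positive at every fixed separation. If also $p>1$ and the regression functions are Hölder on a compact metric space, testing needs, up to an arbitrarily small power, as many observations as estimating the whole regression function to comparable accuracy. A finite-sample valid test attains this bound. For responses in $L^p$, uniform covariates in $[0,1]^d$ and Hölder exponent $b\le1$, put $p'=p/(p-1)$ and $a=\max(p,2p')$. The minimax separation rate is $n^{-b/(d+p'b)}$, up to logarithms, for $1<p<2$. It is $n^{-3b/(2d+2ab)}$ for $2<p<\infty$ and $d>2ab$. Neither exponent tends to the classical Hilbert space exponent as $p\to2$.

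**Keywords:** partial conditional mean independence; functional data; Rademacher type; minimax testing; moment matching

## 1. Introduction

Let $Y$ be a bounded random element of a real separable Banach space $\mathcal Y$, and let $X$ and $Z$ be covariates in metric spaces. We consider the problem

$$H_0:\tau=0\quad\text{vs.}\quad H_1:\tau\ge\rho,\qquad\text{where }\tau=\mathbb E\|\mathbb E(Y\mid X,Z)-\mathbb E(Y\mid Z)\|.\tag{1.1}$$

The null hypothesis says that $X$ can be dropped from the regression once $Z$ is included. For Hilbert spaces, Bian and Zhang [1] characterized it by the partial martingale difference-angle divergence (pMDAD), an expectation involving two independent observations. They closed by asking for measures and tests in Banach spaces.

The pMDAD belongs to a family that includes the martingale difference divergence [2], its functional and kernel versions [3, 4], and its partial version [5]. All of them pair two responses through an inner product. Diz-Castro et al. [6] observed that mean independence of a response in a separable Banach space can still be characterized after a linear injection into a Hilbert space. Such an injection can shrink a large effect to an arbitrarily small one, so it gives no guarantee for (1.1).

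For scalar responses, testing is polynomially easier than estimation [7, 8]. If the covariate space consists of $N$ equally likely cells, an effect of size $\rho$ can be detected from about $\sqrt N\rho^{-2}$ observations, whereas estimating it takes $N\rho^{-2}$. Polynomial savings also occur when discrete distributions are tested in $\ell_p$ distances with $p<2$ [9, 10]. One might therefore expect a saving for responses in $L^p$.

We show that the saving disappears whenever the type index of $\mathcal Y$ is below two. For uniform covariates in $[0,1]^d$ and $b$-Hölder regression functions with $b\le1$, the minimax sample size is $\rho^{-e+o(1)}$, with $e$ as follows. Here $p'=p/(p-1)$ and $a=\max(p,2p')$.

| Response space | Exponent $e$ |
|---|---|
| $L^1$ or $C[0,1]$ | no finite sample size suffices |
| $L^p$, $1<p<2$ | $d/b+p'$ |
| $L^2$ (the classical rate) | $d/(2b)+2$ |
| $L^p$, $2<p<\infty$, when $d>2ab$ | $\frac23(d/b+a)$ |

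For spaces of type index below two, we also treat arbitrary compact metric covariate spaces, including compact sets of curves.

The lower bounds use moment matching, as in [11, 12], and the observation of Bahadur and Savage [13] that a rare value can cancel a mean. One step uses a common masking component, as in lower bounds for closeness testing [9, 12]. The main new ingredient is an iteration (Lemma 1). When $p<2$, it produces two mixtures of laws that agree on any prescribed number of draws, although one consists of nearly centered laws and the other does not.

Section 2 treats measures in expectation form. Section 3 gives an estimator of $\tau$ and a valid test, and Section 4 gives the minimax results. Section 5 concludes, and the proofs are in the Appendix.

## 2. Divergences in expectation form

Let $B$ be the closed unit ball of $\mathcal Y$, and write $\mu(P)=\int y\,dP(y)$. Throughout, $\sigma_1,\sigma_2,\dots$ are fair signs, independent of each other and of the data, and $L^p=L^p[0,1]$.

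The space $\mathcal Y$ has *type* $p\in[1,2]$ with constant $T$ if

$$\mathbb E\Big\|\sum_i\sigma_iy_i\Big\|\le T\Big(\sum_i\|y_i\|^p\Big)^{1/p}$$

for all finite sequences $(y_i)$. The *type index* $p(\mathcal Y)$ is the supremum of such $p$. Finite-dimensional spaces have type 2. For $1\le p<\infty$, the space $L^p$ has type $\min(p,2)$ and no larger type, and $C[0,1]$ has index 1.

We use the Maurey–Pisier theorem ([14]; see also [15, Chapter 9]) in the following form. If $p(\mathcal Y)\le p<2$, then for every $D$ there is a linear map $\iota:\ell_p^D\to\mathcal Y$ with

$$\tfrac23\|v\|\le\|\iota v\|\le\|v\|.\tag{2.1}$$

To see what an extension of pMDAD must do, consider the simplest case of (1.1). Let $Z$ be constant and let $X$ take two values with equal probability. Put $Y=V$ or $Y=-V$ according to the value of $X$, where $V$ is independent of $X$ and has law $P$ on $B$. Then $\mathbb E(Y\mid Z)=0$ and $\tau=\|\mu(P)\|$.

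In a Hilbert space, pMDAD is here a positive multiple of $\mathbb E\langle V,V'\rangle=\tau^2$, where $V'$ is an independent copy of $V$. In any space, the expectation of a bounded function of $m$ independent observations and their residuals $Y-\mathbb E(Y\mid Z)$ reduces to

$$F_h(P)=\int h\,dP^{\otimes m}$$

for some bounded $h$. A measure of this form that controls $\tau$ therefore yields the following object.

**Definition 1.** *A divergence of order $m$ on $\mathcal Y$ is a bounded Borel function $h:B^m\to\mathbb R$ such that*

(i) *$F_h(P)=0$ whenever $\mu(P)=0$;*

(ii) *$\inf\{F_h(P):\|\mu(P)\|\ge\varepsilon\}>0$ for every $\varepsilon\in(0,1]$.*

No linearity or continuity of $h$ is required.

**Theorem 1.**

(i) *If $p(\mathcal Y)<2$, then $\mathcal Y$ has no divergence of any order.*

(ii) *$\mathcal Y$ has a divergence of order two if and only if it is isomorphic to a Hilbert space.*

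(iii) *On $L^p$ with $2<p<\infty$, the kernel*

$$h(y_1,y_2,y_3)=\int_0^1y_1(t)y_2(t)|y_3(t)|^{p-2}\,dt\tag{2.2}$$

*is a divergence of order three. It satisfies $|h|\le1$ and $F_h(P)\ge\|\mu(P)\|^a$, where $a=\max(p,2p')$.*

## 3. An empirical estimator and its properties

Suppose that $W=(X,Z)$ takes values in a product $S_X\times S_Z$ of compact metric spaces, equipped with the maximum metric. Fix $b\in(0,1]$ and put $d_b=\operatorname{dist}^b$, which is again a metric. Our assumptions are as follows.

**(C1)** $\|Y\|\le1$ almost surely.

**(C2)** The functions $f(w)=\mathbb E(Y\mid W=w)$ and $f_0(z)=\mathbb E(Y\mid Z=z)$ have versions that are 1-Lipschitz for $d_b$.

The condition on $f_0$ corresponds to (A1) of [1], with the Hölder constant absorbed into the metric. Under $H_0$ it implies the condition on $f$. The law of $W$ is arbitrary, so no small ball condition is imposed.

Let $N_X(r)$ be the largest number of points of $S_X$ at mutual $d_b$-distance at least $r$. Define $N_Z(r)$ likewise, and put $N(r)=N_X(r)N_Z(r)$. Assigning points to a nearest member of a maximal separated set partitions $S_X$ and $S_Z$ into Borel cells of $d_b$-diameter at most $2r$. This gives $N(r)$ product cells $A$.

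Given an i.i.d. sample $(X_i,Y_i,Z_i)_{i\le n}$, let $\bar Y_i$ be the average response in the product cell of $W_i$. Let $\bar Y_i^0$ be the average response in the cell of $Z_i$. Define

$$\hat\tau=\frac1n\sum_{i=1}^n\|\bar Y_i-\bar Y_i^0\|,\qquad \hat R=\frac1n\sum_A\Big\|\sum_{i:W_i\in A}\sigma_iY_i\Big\|.$$

We reject $H_0$ when

$$\hat\tau>4r+4\hat R+9\sqrt{\log(1/\alpha)/n}.\tag{3.1}$$

Calibration by random signs is a standard device [16]. We use it in place of the permutation of $X$ in [1], because $H_0$ does not make $X$ independent of $(Y,Z)$.

Let $n^*(\rho)$ be the least sample size at which some test of (1.1), possibly randomized, has both error probabilities at most $1/4$ for all laws satisfying (C1) and (C2). Put $n^*(\rho)=\infty$ if there is none.

**Theorem 2.** *Assume (C1) and (C2).*

(i) *The test (3.1) has level at most $\alpha$ for every $n$ and $r$.*

(ii) *If $r\to0$ and $N(r)/n\to0$, then $\mathbb E|\hat\tau-\tau|\to0$, and the test is consistent against every fixed law with $\tau>0$.*

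(iii) *If $\mathcal Y$ has type $p>1$ with constant $T$, then both $\mathbb E|\hat\tau-\tau|$ and $\mathbb E\,n^{-1}\sum_i\|\bar Y_i-f(W_i)\|$ are at most*

$$4r+4T\{N(r)/n\}^{1/p'}+n^{-1/2}.$$

*Moreover, $n^*(\rho)\le C_{p,T}\,N(\rho/16)\,\rho^{-p'}$ for $0<\rho\le1$.*

## 4. Minimax properties

The test (3.1) estimates the entire regression function, which is wasteful in the classical setting. Our main theorem shows that this is essentially unavoidable below type two.

**Theorem 3.** *Suppose that $S_X$ has at least two points. Let $1<p<2$ with $p(\mathcal Y)\le p$, and put $K=N(32\rho)\rho^{-p'}$.*

(i) *For every $\delta>0$, we have $n^*(\rho)\ge K^{1-\delta}$ for all sufficiently small $\rho$.*

(ii) *If $N(r)$ grows at most polynomially in $1/r$, then for all sufficiently small $\rho$,*

$$n^*(\rho)\ge c_pK(\log K)^{-(2+p)/(2-p)}.$$

(iii) *If $p(\mathcal Y)=1$, then $n^*(\rho)=\infty$ for all sufficiently small $\rho$.*

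In particular, suppose that $p=p(\mathcal Y)\in(1,2)$. Then $\mathcal Y$ has every type below $p$, and Theorems 2 and 3 give

$$\{N(32\rho)\rho^{-p'}\}^{1-\delta}\le n^*(\rho)\le N(\rho/16)\,\rho^{-p'-\delta}$$

for every $\delta>0$ and all small $\rho$. The lower bound also applies to estimating $\tau$, since an estimator with mean absolute error at most $\rho/8$ yields a test by Markov's inequality.

**Remark 1.** The laws used in the proof have a known design, independent $X$ and $Z$, and $\mathbb E(Y\mid Z)=0$. The difficulty therefore comes from the response space. The error laws do depend on the covariates, as (1.1) permits, and we make no claim for Gaussian or homoscedastic errors.

We next compare the Lebesgue spaces under one design. Let $W$ be known to be uniform on $[0,1]^d$, with the maximum metric and with at least one coordinate belonging to $X$. Write $n_u^*(\rho)$ for the corresponding sample size.

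**Theorem 4.** *Let $\mathcal Y=L^p$. As $\rho\to0$, the following hold, with constants depending on $p,d,b$.*

(i) *If $1<p<2$, then*

$$\rho^{-(d/b+p')}\{\log(1/\rho)\}^{-(2+p)/(2-p)}\lesssim n_u^*(\rho)\lesssim\rho^{-(d/b+p')}.$$

*If $p=1$, or if $\mathcal Y=C[0,1]$ instead, then $n_u^*(\rho)=\infty$.*

(ii) *If $p=2$, then $n_u^*(\rho)\asymp\rho^{-(d/(2b)+2)}$.*

(iii) *If $2<p<\infty$ and $d>2ab$, where $a=\max(p,2p')$, then*

$$n_u^*(\rho)\asymp\rho^{-\frac23(d/b+a)}.$$

*This order is attained by a U-statistic built from (2.2).*

Part (ii) is the classical rate [7] and is included for comparison. The exponent jumps by $d/(2b)$ as $p$ drops below 2. When $d\ge8b$, it also jumps by the factor $4/3$ as $p$ rises above 2.

## 5. Conclusions

For bounded responses, a two-observation expectation that vanishes under the null and controls the norm of the effect requires a Hilbertian response space. When the type index is below two, no finite number of observations suffices for such a measure, and Hölder alternatives are essentially as hard to detect as to estimate. In $L^p$ with $2<p<\infty$, a third-order statistic is rate optimal for uniform covariates with $d>2ab$.

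We have not determined the exact logarithmic factor in Theorem 3, the rate in Theorem 4(iii) when $d\le2ab$, or whether every space of type 2 has a divergence of finite order.

## Appendix

A *prior* is a finitely supported probability measure on finitely supported laws. For any finite measure $\pi$ on laws, write $\pi^{(j)}=\int P^{\otimes j}\,d\pi(P)$. Total variation distance is denoted by $\mathrm{TV}$ and takes values in $[0,1]$.

**Lemma 1.** *Consider either of the following cases, where $c_p>0$ is a suitable constant:*

(a) *$1<p<2$, $m\ge2$ and $\kappa=c_pm^{-4(p-1)/(2-p)}$;*

(b) *$2<p<\infty$, $m=2$ and $\kappa=c_p$.*

*For every $\eta>0$ there are priors $\pi_0,\pi_1$ on laws on $\mathbb R$ such that*

$$\pi_0^{(m)}=\pi_1^{(m)},\qquad\int|y|^p\,d\pi_i^{(1)}=1,\qquad\int|\mu|^p\,d\pi_0\le\eta,\qquad\int|\mu|^p\,d\pi_1\ge\kappa .$$

**Proof.** We construct finite positive measures with $\pi_0^{(m)}=\pi_1^{(m)}$. They automatically have the same mass and the same moment $\int|y|^pd\pi_i^{(1)}$. It suffices to bound the ratios of $\int|\mu|^pd\pi_i$ to this moment, since normalizing the mass and dilating $\mathbb R$ leave the ratios unchanged.

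*Step 1: A replacement identity for (a).* Put $\Lambda=(8m^4)^{1/(2-p)}$ and $\theta=4m^4/\Lambda^2$, so that $\theta\Lambda^p=1/2$.

Let $P$ be a finitely supported law on $[-s,s]$. Choose $y\in\{-\Lambda s,\Lambda s\}$ with $y\mu(P)\le0$, and set

$$P_t=(1-t)P+t\delta_y,\qquad t_0=\frac{|\mu(P)|}{|\mu(P)|+\Lambda s}\le\frac1\Lambda\le\frac12 .$$

Then $P_{t_0}$ is centered, and its $p$th absolute moment is at most $2\Lambda^{p-1}s^p$.

For a polynomial $q$ of degree at most $m$, the Markov brothers' inequality gives $\max_{[0,1]}|q'|\le2m^2\max_{[0,1]}|q|$. Applying it twice, we obtain

$$|q(0)-2q(t_0)+q(2t_0)|\le t_0^2\max_{[0,1]}|q''|\le\theta\max_{[0,1]}|q|.$$

The dual unit ball of this finite-dimensional polynomial space is the convex hull of the signed point evaluations. Hence the second difference equals $\int q\,d\lambda$ for a finitely supported signed measure $\lambda=\lambda^+-\lambda^-$ on $[0,1]$ with $|\lambda|([0,1])\le\theta$.

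The mass of each atom of $P_t^{\otimes m}$ is a polynomial in $t$ of degree at most $m$. Therefore

$$P^{\otimes m}+\Big[P_{2t_0}^{\otimes m}+\int P_t^{\otimes m}d\lambda^-(t)\Big]=2P_{t_0}^{\otimes m}+\int P_t^{\otimes m}d\lambda^+(t).\tag{A.1}$$

*Step 2: Iteration.* We construct finitely supported positive measures $\xi_l,\beta_l,\gamma_l$ on laws with

$$\xi_l^{(m)}=\beta_l^{(m)}+\gamma_l^{(m)}.$$

The measure $\beta_l$ will be carried by centered laws. The measure $\gamma_l$ will have mass at most $\theta^l$ and be carried by laws on $[-\Lambda^l,\Lambda^l]$.

Start with $\beta_0=0$, and let $\xi_0=\gamma_0$ be the unit mass at the law $\delta_1$. Given stage $l$, integrate (A.1), with $s=\Lambda^l$, against $\gamma_l$. Add the laws in the bracket to $\xi_l$, and add the laws $P_{t_0}$, with weight two, to $\beta_l$. Let the last term of (A.1) define $\gamma_{l+1}$. This gives stage $l+1$.

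Take $\pi_1=\xi_J$ and $\pi_0=\beta_J+\gamma_J$. Since $\xi_J\ge\xi_0$, both $\int|\mu|^pd\pi_1$ and the common moment are at least 1. Computed from $\pi_0$, that moment is at most

$$4\Lambda^{p-1}\sum_{l<J}(\theta\Lambda^p)^l+(\theta\Lambda^p)^J\le9\Lambda^{p-1}.$$

Also $\int|\mu|^pd\pi_0\le(\theta\Lambda^p)^J=2^{-J}$. Taking $J$ large proves (a), with $\kappa=1/(9\Lambda^{p-1})$.

*Step 3: Case (b).* Put $v=2^{-p}<1/4$, and let $e_l$ be the point mass at $(-2)^l$. Comparing coefficients gives

$$\sum_{l=1}^Jv^{l-1}(e_l+2ve_{l+1})^{\otimes2}+(1-4v)v^Je_{J+1}^{\otimes2}=\sum_{l=1}^Jv^l(2e_l+e_{l+1})^{\otimes2}+(1-4v)e_1^{\otimes2}.$$

Each term is a positive multiple of the square of a probability law. Let the left side define $\pi_1$ and the right side define $\pi_0$. Since $v^l2^{lp}=1$, the common moment is of order $J$.

The $l$th law on the left has mean $(-2)^l(1-4v)/(1+2v)$, so $\int|\mu|^pd\pi_1\gtrsim J$. On the right, every law except $e_1$ is centered, so $\int|\mu|^pd\pi_0\le2^p$. Taking $J$ large proves (b). ∎

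An *$\varepsilon$-pair* consists of priors $\Pi_0,\Pi_1$ on laws on the unit ball of some $\ell_p^D$ such that

$$\mu=0\ \text{ under }\Pi_0,\qquad \tfrac32\varepsilon\le\|\mu\|\le2\varepsilon\ \text{ under }\Pi_1.$$

For such a pair write $\mathrm{TV}_j=\mathrm{TV}(\Pi_0^{(j)},\Pi_1^{(j)})$. This is nondecreasing in $j$.

**Lemma 2.** *In either case of Lemma 1, put $\varepsilon_m=\kappa^{1/p}/4$. For all $0<\varepsilon\le\varepsilon_m$ and $\eta>0$ there is an $\varepsilon$-pair with $\mathrm{TV}_m\le\eta$.*

**Proof.** Take $\pi_0,\pi_1$ from Lemma 1 with tolerance $\eta_1$. Choose $c$ so that $c(\int|\mu|^pd\pi_1)^{1/p}=7\varepsilon/4$. Then $c\le1/2$.

Under hypothesis $i$, draw $P_1,\dots,P_D$ independently from $\pi_i$. Let $Q$ be the law of

$$V=cD^{-1/p}(\zeta_1,\dots,\zeta_D),\qquad\zeta_j\sim P_j\text{ independently}.$$

In $m$ draws from $Q$, the $D$ columns are unconditionally independent with law $\pi_i^{(m)}$, up to scaling. So the two laws of $m$ draws are equal.

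Let $D\to\infty$ with $\pi_0,\pi_1$ fixed. The norm $\|V\|$ is bounded uniformly in $D$ and tends to $c$ in probability. Thus $\mathbb E[\|V\|I(\|V\|>1)]\to0$. Move the mass of $Q$ outside the unit ball to the origin. In prior expectation, this changes $Q$ by $o(1)$ in total variation and its mean by $o(1)$ in norm.

Under hypothesis 1, the law of large numbers gives $\|\mu(Q)\|\to7\varepsilon/4$ in prior probability. Condition the prior on $3\varepsilon/2\le\|\mu(Q)\|\le2\varepsilon$, at a cost of $o(1)$ in total variation.

Under hypothesis 0, the mean $u=\mu(Q)$ satisfies $\mathbb E\|u\|\le\eta_1^{1/p}+o(1)$. When $u\ne0$, replace $Q$ by

$$\frac{Q+\|u\|\,\delta_{-u/\|u\|}}{1+\|u\|}.$$

This law is centered, is carried by the unit ball, and is within $\|u\|$ of $Q$ in total variation.

The resulting pair has $\mathrm{TV}_m\le m\eta_1^{1/p}+o(1)$. Choose $\eta_1$ small and then $D$ large. ∎

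**Proof of Theorem 1.** (i) Suppose that $h$ is a divergence of order $m$. We may assume $m\ge2$. Choose $p\in(1,2)$ with $p\ge p(\mathcal Y)$, and map an $\varepsilon_m$-pair from Lemma 2 into $\mathcal Y$ by (2.1). Since $\int F_h\,d\Pi_0=0$,

$$\inf_{\|\mu(P)\|\ge\varepsilon_m}F_h(P)\le\int F_h\,d\Pi_1\le2\eta\sup|h|.$$

Letting $\eta\to0$ contradicts Definition 1.

(ii) An equivalent inner product is a divergence. Conversely, let $h$ be a divergence of order two, which we may take to be symmetric. For finitely supported signed measures on $B$, define $[\nu,\nu']=\iint h\,d\nu\,d\nu'$. If $\nu\ge0$, then $[\nu,\nu]\ge0$, with equality when $\mu(\nu)=0$.

Fix a signed $\nu$. Suppose that $\omega\ge0$ has $\mu(\omega)=0$ and charges every atom of $\nu$. Then $\omega+t\nu\ge0$ for small $|t|$, so

$$2t[\omega,\nu]+t^2[\nu,\nu]\ge0$$

for both signs of $t$. Hence $[\omega,\nu]=0$. Every $\nu_0$ with $\mu(\nu_0)=0$ is a difference of two such measures $\omega$, as we see by adding and subtracting a large symmetric measure. Therefore $[\nu_0,\nu]=0$.

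The form thus descends through the surjection $\mu$ to a symmetric bilinear form on $\mathcal Y$ that equals $h$ on $B\times B$. On the unit sphere, $h(y,y)=F_h(\delta_y)$ is bounded above and bounded away from zero. So this form is an equivalent inner product.

(iii) Hölder's inequality gives $|h|\le1$. Let $V\sim P$, and take expectations pointwise on $[0,1]$. By Fubini's theorem,

$$F_h(P)=\int_0^1\mu^2\,\mathbb E|V|^{p-2},$$

which vanishes when $\mu=0$. If $p\ge3$, then $a=p$, and Jensen's inequality gives $F_h(P)\ge\|\mu\|^p$.

If $2<p<3$, then $a=2p'$. Put $s=(p-1)/2$, so that $1=s(p-2)+(1-s)p$. Hölder's inequality gives

$$|\mu|^p\le(\mu^2)^s\,\mathbb E|V|\le(\mu^2\,\mathbb E|V|^{p-2})^s(\mathbb E|V|^p)^{1-s}.$$

Integrating and using Hölder's inequality again yields $\|\mu\|^p\le F_h(P)^s$. Since $p/s=2p'$, the claim follows. ∎

**Proof of Theorem 2.** Put $\tau_n=n^{-1}\sum_i\|f(W_i)-f_0(Z_i)\|$. Its summands lie in $[0,2]$, so $\mathbb E|\tau_n-\tau|\le n^{-1/2}$. Define

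$$\Delta_1=\frac1n\sum_A\Big\|\sum_{W_i\in A}\{Y_i-f(W_i)\}\Big\|,$$

and define $\Delta_0$ in the same way from the cells of $S_Z$ and the function $f_0$. By (C2),

$$\frac1n\sum_i\|\bar Y_i-f(W_i)\|\le2r+\Delta_1,\qquad|\hat\tau-\tau_n|\le4r+\Delta_1+\Delta_0.\tag{A.2}$$

Symmetrization conditional on the $W_i$ gives $\mathbb E(\Delta_1-2\hat R\mid W_1,\dots,W_n)\le0$. Symmetrization conditional on the $Z_i$, followed by the triangle inequality, gives $\mathbb E\Delta_0\le2\mathbb E\hat R$.

*Step 1: Level.* Under $H_0$ we have $\tau_n=0$ and $\Delta_0\le\Delta_1$, so $\hat\tau\le4r+2\Delta_1$. Given the $W_i$, changing one pair $(Y_i,\sigma_i)$ changes $\Delta_1-2\hat R$ by at most $6/n$. McDiarmid's inequality gives $\mathbb P(\Delta_1-2\hat R>t)\le e^{-nt^2/18}$. Since $2\sqrt{18}<9$, part (i) follows.

*Step 2: Estimation.* By (A.2), both expected errors are at most $4r+4\mathbb E\hat R+n^{-1/2}$. If $\mathcal Y$ has type $p$ and $n_A$ is the number of observations in $A$, then concavity gives

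$$\mathbb E\hat R\le\frac Tn\,\mathbb E\sum_An_A^{1/p}\le T\{N(r)/n\}^{1/p'}.$$

In a general space, approximate $Y$ within $\delta$ in mean by a finitely valued function of $Y$. Its values span a space of type 2, so $\mathbb E\hat R\le\delta+C_\delta\sqrt{N(r)/n}$. Hence $\mathbb E\hat R\to0$ under the conditions of (ii).

*Step 3: Power.* If the test does not reject, (A.2) gives

$$\tau-8r\le|\tau_n-\tau|+\Delta_1+\Delta_0+4\hat R+9\sqrt{\log(1/\alpha)/n}.$$

The right side has expectation at most $8\mathbb E\hat R+C_\alpha n^{-1/2}$. Markov's inequality proves consistency. With $r=\rho/16$ and $\alpha=1/4$, it also proves the bound on $n^*(\rho)$, because $p'\ge2$. ∎

For the lower bounds we use the following *cell problem*. An observation is a pair $(I,V)$, where $I$ is uniform on $\{1,\dots,M\}$ and $V$ has law $P_j$ on $B$ given $I=j$. Write $\mu_j=\mu(P_j)$. The null is that all $\mu_j$ vanish. The alternative is

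$$\max_j\|\mu_j\|\le2\varepsilon,\qquad\frac1M\sum_j\|\mu_j\|\ge\frac\varepsilon4.$$

Let $n_0(M,\varepsilon)$ be the least sample size at which both errors can be at most $1/4$. If some mixture of null samples and some mixture of alternative samples, each of size $n$, are at total variation distance below $1/2$, then $n_0(M,\varepsilon)>n$.

**Lemma 3.** (a) *If $N_X(32\rho)\ge2$, then $n^*(\rho)\ge n_0(M,4\rho)$ for some $M$ between $N(32\rho)/3$ and $N(32\rho)$.*

(b) *For small $\rho$, we have $n_u^*(\rho)\ge n_0(M,\varepsilon)$ for some $\varepsilon\asymp\rho$ and $M\asymp\rho^{-d/b}$.*

**Proof.** We turn observations of the cell problem into observations for (1.1).

(a) Put $\varepsilon=4\rho$ and $r=8\varepsilon$. Take $r$-separated sets of $2\lfloor N_X(r)/2\rfloor$ points in $S_X$ and $N_Z(r)$ points in $S_Z$. Group their product into $M$ pairs $w_{j,+},w_{j,-}$, with the two members of a pair sharing their $Z$-coordinate.

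For an independent fair sign $s$, set $W=w_{I,s}$ and $Y=sV$. Then $f_0=0$ and $\tau=M^{-1}\sum_j\|\mu_j\|$. A version of $f$ is

$$f(w)=\sum_{j,s}s\,\mu_j\,\{1-2d_b(w,w_{j,s})/r\}_+ .$$

At most one summand is nonzero at any point, so the Lipschitz constant of $f$ is at most $8\varepsilon/r=1$. Thus (C1) and (C2) hold, with $\tau=0$ under the null and $\tau\ge\rho$ under the alternative.

(b) Divide $[0,1]^d$ into $M=J^d$ equal cubes. Let $W$ be uniform on cube $I$, and set $Y=\varphi(W)V$, where $\varphi(w)=\prod_l\sin(2\pi Jw_l)$. Integrating over one coordinate of $X$ shows that $f_0=0$. Also $\tau=(2/\pi)^dM^{-1}\sum_j\|\mu_j\|$.

The function $\varphi$ vanishes on the cube boundaries. Hence $f$ is bounded by $2\varepsilon$ and has Lipschitz constant $O(\varepsilon J)$ for the maximum metric. Its $b$-Hölder constant is therefore at most $C_d\varepsilon J^b$. Take $\varepsilon=4(\pi/2)^d\rho$ and $J=\lfloor(C_d\varepsilon)^{-1/b}\rfloor$. ∎

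We need one more operation on pairs. Given an $\varepsilon k^{1/p'}$-pair, draw $Q_1,\dots,Q_k$ independently from $\Pi_i$. Place them in disjoint coordinate blocks of $\ell_p^{kD}$, and set $P=k^{-1}\sum_lQ_l$. Since

$$\|\mu(P)\|=k^{-1}\Big(\sum_l\|\mu(Q_l)\|^p\Big)^{1/p},$$

the resulting priors form an $\varepsilon$-pair. We call it the *$k$-fold spread* of the original pair.

**Proof of Theorem 3.** *Step 1: The cell problem.* Let $m\ge2$ and $\varepsilon\le\varepsilon_m$, and put $k=\lfloor(\varepsilon_m/\varepsilon)^{p'}\rfloor$. Take an $\varepsilon k^{1/p'}$-pair with $\mathrm{TV}_m\le\eta$. Draw $P_1,\dots,P_M$ independently from its $k$-fold spread, and map them into $\mathcal Y$ by (2.1). This gives priors on the null and on the alternative of the cell problem.

Reveal the cell and the block of every observation. Under both hypotheses these labels are independent and uniform on $Mk$ bins. Given the labels, different bins are independent. If no bin holds more than $m$ observations, the two conditional laws are within $Mk\eta$ in total variation.

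The probability that some bin holds more than $m$ observations is at most

$$\binom n{m+1}(Mk)^{-m}\le\Big(\frac{en}{m+1}\Big)^{m+1}(Mk)^{-m}.$$

This is at most $1/8$ when $n$ does not exceed the right side of (A.3) below. Choosing $\eta<1/(8Mk)$, we conclude that

$$n_0(M,\varepsilon)\ge\frac{m+1}{2e}(Mk)^{m/(m+1)}.\tag{A.3}$$

*Step 2: Choice of $m$.* The number $\varepsilon_m^{p'}$ is a constant multiple of $m^{-4/(2-p)}$. With $M$ from Lemma 3(a) and $\varepsilon=4\rho\le\varepsilon_m$, we therefore have

$$c_pKm^{-4/(2-p)}\le Mk\le K.$$

For (i), fix $m$ with $1/(m+1)<\delta$, and use (A.3) and the fact that $K\to\infty$.

For (ii), take $m=\lceil\log K\rceil$. Polynomial growth gives $m=O(\log(1/\rho))$, so $4\rho\le\varepsilon_m$ for small $\rho$. Since $(Mk)^{1/(m+1)}\le e$, inequality (A.3) gives $n^*(\rho)\gtrsim Km^{1-4/(2-p)}$, which is the claim.

*Step 3: Index one.* Let $\varepsilon\le1/2$, and let $v_1,\dots,v_k$ be the unit vectors of $\ell_1^k$. Under the null, let every $P_j$ be uniform on the points $\pm2\varepsilon v_l$. Under the alternative, let every $P_j$ be uniform on the points $2\varepsilon\sigma_lv_l$, where the signs are drawn once. Its mean then has norm $2\varepsilon$. Map these laws into $\mathcal Y$ by (2.1).

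The two sample mixtures agree on the event that no index $l$ is repeated, so they are within $n^2/k$. Since $k$ is arbitrary, $n_0(M,\varepsilon)=\infty$. Lemma 3(a) gives (iii). ∎

**Proof of Theorem 4.** The upper bound in (i) follows from Theorem 2, since $N(r)\asymp r^{-d/b}$. The lower bound follows from Lemma 3(b) and (A.3) with $m=\lceil\log(M\varepsilon^{-p'})\rceil$. The statements for $L^1$ and $C[0,1]$ follow from Lemma 3(b) and Step 3 above.

*Step 1: Upper bounds in (ii) and (iii).* Independently for each observation, with probability $1/2$ replace $(X,Z,Y)$ by $(X',Z,-Y)$, where $X'$ is a fresh uniform variable. The new design is uniform, and the new regression function is $(f-f_0)/2$.

Divide $[0,1]^d$ into $M=J^d$ equal cubes, where $J=\lceil(4/\rho)^{1/b}\rceil$. Let $I$ be the cube label, $V$ the new response, and $P_j$ the law of $V$ given $I=j$. Under $H_0$ all $\mu_j$ vanish. Under $H_1$, (C2) gives

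$$\frac1M\sum_j\|\mu_j\|\ge\tau/2-J^{-b}\ge\rho/4.$$

Consider the U-statistic of order $m$ with kernel $M^{m-1}I(I_1=\dots=I_m)\,h(V_1,\dots,V_m)$, where $h$ is a symmetrized divergence with $|h|\le1$. Its mean is $\bar F=M^{-1}\sum_jF_h(P_j)$, which is zero under $H_0$. The conditional expectation of the kernel given $l$ observations has second moment at most $M^{l-1}$. Hoeffding's variance formula therefore bounds the variance by

$$C_m\sum_{l=1}^mM^{l-1}/n^l .$$

For (iii), use (2.2). Under $H_1$, Theorem 1 and Jensen's inequality give $\bar F\ge(\rho/4)^a$. Take $n=\lceil C(M\rho^{-a})^{2/3}\rceil$. Since $d>2ab$, we have $n\le M$ for small $\rho$. The variance is then $O(M^2/n^3)=O(\rho^{2a}/C^3)$. For large $C$, Chebyshev's inequality shows that rejecting above $(\rho/4)^a/2$ succeeds.

For (ii), use the inner product, so that $\bar F\ge(\rho/4)^2$ under $H_1$. The term $l=1$ improves, because $\mathbb E\langle V,\mu_I\rangle^2\le\bar F$. The variance is thus $O(\bar F/n+M/n^2)$, and $n\ge C\sqrt M\rho^{-2}$ suffices.

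*Step 2: Lower bound in (ii).* Fix a unit vector $v$, and let each $P_j$ be carried by $\pm v$. Take $\mu_j=0$ under the null and $\mu_j=\varepsilon\sigma_jv$ under the alternative. The chi-square divergence of the alternative mixture from the null satisfies

$$1+\chi^2=\mathbb E\Big(1+\frac{\varepsilon^2}M\sum_j\sigma_j\Big)^n\le\exp\{n^2\varepsilon^4/(2M)\}.$$

Hence $n_0(M,\varepsilon)\gtrsim\sqrt M\varepsilon^{-2}$, and Lemma 3(b) applies.

*Step 3: Pairs for (iii).* Fix $m\ge3$. We claim that for all small $\varepsilon$ and every $\eta>0$ there is an $\varepsilon$-pair with

$$\mathrm{TV}_2\le\eta,\qquad\mathrm{TV}_m\le C_{m,p}\,\varepsilon^a.\tag{A.4}$$

Let $\varepsilon_2$ be the constant from case (b) of Lemma 2.

If $a=2p'$, put $k=\lfloor(\varepsilon_2/\varepsilon)^{p'}\rfloor$. Take the $k$-fold spread of an $\varepsilon k^{1/p'}$-pair with $\mathrm{TV}_2\le\eta_1$. Revealing the blocks shows that the spread has $\mathrm{TV}_2\le2\eta_1$. Among $m$ draws, some block is hit three times with probability at most $m^3/k^2$, so $\mathrm{TV}_m\le m^3/k^2+m\eta_1$. Taking $\eta_1$ small gives (A.4).

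If $a=p$, let $\mathcal S$ be the set of functions $\psi:\{1,\dots,2m\}\to\{-1,1\}$ with sum zero. Let $k$ be the largest integer such that $G=2|\mathcal S|k+1$ satisfies $\varepsilon G^{1/p}\le\varepsilon_2$. Then $k\asymp\varepsilon^{-p}$. Take an $\varepsilon G^{1/p}$-pair $(\Pi_0,\Pi_1)$ in $\ell_p^D$ with $\mathrm{TV}_2\le\eta$. Under hypothesis $i$, construct a random law $P$ on $\ell_p^{GD}$ as follows.

1. Draw independent counts $k_{\psi,l}$, uniform on $\{1,\dots,k\}$, for $(\psi,l)\in\mathcal S\times\{0,1\}$.
2. Form $k_{\psi,l}$ items of kind $(\psi,l)$, and one special item of kind $(\mathbf 1,i)$, where $\mathbf 1$ is the constant function. Assign the items uniformly at random to distinct blocks among the $G$ coordinate blocks.
3. Give each item of kind $(\psi,l)$ its own independent law $Q\sim\Pi_l$.

To sample from $P$, draw one $u$ uniformly from $\{1,\dots,2m\}$. Each item of kind $(\psi,l)$ independently draws $V$ from its law $Q$ and puts $G^{-1/p}\psi(u)V$ in its block. Unused blocks are zero.

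The resulting vector lies in the unit ball. Only the special item contributes to its mean, so we have an $\varepsilon$-pair. The hypotheses differ only through the prior of that item's $Q$, so $\mathrm{TV}_2\le\eta$.

For $m$ draws, condition on $u_1,\dots,u_m$. Some $\psi^*\in\mathcal S$ equals 1 at all these points. The special item then produces the same data as an item of kind $(\psi^*,i)$. Under either hypothesis, the data are therefore obtained by one and the same Markov kernel from the vector of counts, with entry $(\psi^*,i)$ increased by one. Such an increase changes the law of the counts by $1/k$ in total variation. Hence $\mathrm{TV}_m\le2/k$, which proves (A.4).

*Step 4: Masking.* Take a pair satisfying (A.4). Let $\omega=|\Pi_1^{(m)}-\Pi_0^{(m)}|$, whose mass is $w=2\mathrm{TV}_m$. Define a prior $\Pi_*$ on centered laws by drawing $(y_1,\dots,y_m)$ from $\omega/w$ and taking

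$$P=\frac1{2m}\sum_l(\delta_{y_l}+\delta_{-y_l}).$$

If $w=0$, take $P=\delta_0$, and (A.5) below is trivial. Otherwise $\Pi_*^{(m)}\ge(2m)^{-m}\omega/w$.

Put $\tilde\Pi_i=(\Pi_i+\Pi_*)/2$. For discrete laws write $H^2(q_0,q_1)=\sum(\sqrt{q_0}-\sqrt{q_1})^2$, which is at most $\sum(q_0-q_1)^2/(q_0+q_1)$. It follows that

$$H^2(\tilde\Pi_0^{(m)},\tilde\Pi_1^{(m)})\le(2m)^mw^2/4\le C\varepsilon^{2a}.\tag{A.5}$$

By marginalization, the same bound holds for fewer than $m$ draws. For at most two draws we also have $H^2\le2\,\mathrm{TV}\le\eta$.

*Step 5: Lower bound in (iii).* Take $M$ and $\varepsilon$ from Lemma 3(b), and let $n=\lfloor c(M\varepsilon^{-a})^{2/3}\rfloor$ with $c\le1$. Since $d>2ab$, we have $n=O(M^{1-s})$ for some $s>0$ depending only on $p,d,b$. Fix $m\ge3$ with $(m+1)s>1$.

Draw $P_1,\dots,P_M$ independently from $\tilde\Pi_i$, and embed the finite-dimensional $\ell_p$ space isometrically in $L^p$. For $i=0$ the null of the cell problem holds. For $i=1$ the alternative holds with probability tending to one, since each $P_j$ comes from $\Pi_1$ with probability $1/2$.

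Some cell receives more than $m$ observations with probability at most $n^{m+1}/M^m=o(1)$. The expected number of cells receiving at least three is at most $n^3/M^2$. Condition on the labels, and use (A.5), the subadditivity of $H^2$ over independent cells, and $\mathrm{TV}\le H$. By Jensen's inequality, the two sample mixtures are within

$$o(1)+\big(M\eta+C\varepsilon^{2a}n^3/M^2\big)^{1/2}\le o(1)+(M\eta+Cc^3)^{1/2}$$

in total variation. Choose $c$ with $Cc^3\le1/32$, and take $\eta=1/(32M)$. The distance is then at most $1/4+o(1)$, whereas a test with both errors at most $1/4$ would force it to be at least $1/2-o(1)$. Therefore

$$n_u^*(\rho)\gtrsim(M\varepsilon^{-a})^{2/3}\asymp\rho^{-\frac23(d/b+a)}.\qquad∎$$
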